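\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CI}{\mathcal{C}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Inference in Regression Discontinuity Designs with Covariates\\ When the Population Reacts to the Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sharp regression discontinuity designs in which the density of the running variable and the conditional means of the untreated outcome and the covariates need not be continuous anywhere, and may all depend on the cutoff. Continuity is replaced by two conditions. On windows of length $v$, the dependence on the cutoff has bounded rank up to an error $O(v^r)$ in a normalized $L^{1/\nu}$ norm, and the cutoff falls into such a window with probability $O(v^D)$. The first condition covers smooth designs, rough populations that ignore the cutoff, and arbitrary manipulation by units who observe the cutoff with logistic noise. We also assume a density bounded above and below, exponential tails, and a fixed number of covariates. Given $(r,D,\nu)$, we construct a test of no effect, and a confidence interval for $r$-smooth effects, whose error probability averaged over the cutoff tends to zero uniformly. If some linear covariate adjustment of the untreated outcome has an $s$-smooth regression function, the test detects effects of size $n^{-b/(2b+1)+o(1)}$, where
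\[
b=\min\Big\{s,\ \frac{D(r+\nu)s}{s+\nu},\ rD\Big\}.
\]
The adjustment need not be known, and only an upper bound on $s$ is used. No valid test has a better exponent.
\end{abstract}

\noindent\textbf{Keywords:} Regression discontinuity design, covariates, manipulation, placebo cutoffs, minimax testing

\section{Introduction}\label{sec:intro}

A regression discontinuity design (RDD) assigns a treatment to the units whose running variable exceeds a cutoff, and measures its effect by the jump of the mean outcome there. \cite{HTV} show that this jump is causal when the conditional means of the potential outcomes are continuous. Uniformly valid inference needs more than continuity \citep{Kamat,BM}, and the standard intervals assume derivatives \citep{CCT} or bounds on derivatives \citep{AK}. Applied work usually argues in other terms. It appeals to the principle of \cite{Lee} that a design is valid if units cannot sort precisely around the cutoff, and it reports estimates at placebo cutoffs and at several bandwidths \citep{IL}. Lee formalizes the principle by giving each unit's running variable a smooth distribution, which leads back to continuity.

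Covariates are commonly added linearly to the local regression, following \cite{CCFT}. \cite{KK} ask how little must be assumed for this estimator. They prove asymptotic normality for all bandwidths with $h\to0$ and $nh\to\infty$, show that covariates cannot increase the asymptotic variance, and give a sensitivity analysis for a manipulated running variable. They still need three derivatives of the density and of the conditional means. Covariates can enlarge the bias of their local linear estimator, and manipulation enters as an unexplained jump whose plausible size the user must judge.

In this paper we place the assumptions on manipulation itself and drop continuity. To every possible cutoff $c$ belongs a population $P_c$, which describes scores, covariates and potential outcomes when $c$ is in force. The untreated regression function may be irregular everywhere. A spurious effect then arises if the population moves an irregularity to the cutoff, or if the cutoff is placed at an irregularity of the population. We limit the precision of both.
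\begin{itemize}
\item On each window of length $v$, the densities and density-weighted regression functions that arise for cutoffs in the window lie within $O(v^r)$ of a space of bounded dimension. This space is unknown and may consist of discontinuous functions. Distance is measured in a normalized $L^{1/\nu}$ norm, $0\le\nu\le1$.
\item The cutoff is drawn from an unknown law that gives mass $O(v^D)$ to each window of length $v$. This law may be tailored to the family $(P_c)$.
\end{itemize}
We determine the exponent of the smallest effect that a test valid in this model can detect. Assume a density bounded above and below, exponential tails and a fixed number of covariates. When a linearly adjusted untreated regression function is $s$-smooth, the answer is $n^{-b/(2b+1)+o(1)}$ with
\begin{equation}\label{eq:b}
b=\min\Big\{s,\frac{D(r+\nu)s}{s+\nu},rD\Big\}
=\begin{cases}
s,& s\le D(r+\nu)-\nu,\\[2pt]
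\dfrac{D(r+\nu)s}{s+\nu},& D(r+\nu)-\nu\le s\le r,\\[6pt]
rD,& s\ge r.
\end{cases}
\end{equation}
The procedure that attains it combines the two checks used in practice. It compares the estimate with twice the largest placebo estimate plus a margin, and it requires the conclusion to hold over a range of bandwidths. If the conditional effect is $r$-smooth at the cutoff, it also gives a confidence interval.

The result has three consequences. First, it turns Lee's principle into a theorem in which neither the density nor the untreated outcome has to be smooth in the running variable. For $r=2$ and $D=1$ the familiar exponent $2/5$ survives at smooth populations, although validity holds in a much larger model. Second, the covariates need not have continuous means, their coefficients may be chosen after seeing the data, and using them never enlarges the interval in any sample. They can improve the exponent. Third, the two conditions are minimal in the following sense. For $\nu=0$ and general moduli in place of $v^r$ and $v^D$, a valid and consistent test exists if and only if both moduli tend to zero.

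The scope of these statements is limited in three ways. Validity holds on average over the cutoff, or at every cutoff outside a set of $D$-dimensional Hausdorff measure zero. The user must specify $(r,D,\nu)$, although not the dimension of the approximating spaces or any constant. The theory concerns exponents, and the constants in our proofs are far too large to give useful finite-sample guarantees.

The closest earlier work is \cite{GJ}, who treat the location of a policy threshold as random and obtain a permutation test from placebo locations, with the population held fixed. \cite{KS} use placebo cutoffs to select a specification. In nonparametric regression, \cite{HH} and \cite{CLM} require coverage at most points rather than at all points, and the latter thereby avoid the impossibility of adaptation shown by \cite{Low}. We take these ideas from those papers. In none of them may the underlying regression function change with the point at which inference is made. Manipulation is studied through density tests by \cite{McCrary}, and through bounds and identification conditions by \cite{GRR} and \cite{IS}. \cite{EIWW} base inference on noise of known distribution in the running variable. \cite{KR} and \cite{NOR} treat high-dimensional and nonlinear adjustments under smoothness. Our counting argument uses a variant of the bound of \cite{RVR} on the eluder dimension of linear classes. To our knowledge, the model and the exponent \eqref{eq:b} are new.

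Section \ref{sec:setup} introduces the notation. Section \ref{sec:main} contains the assumptions, the main theorems with their proofs, and the consequences. The proofs rest on four propositions, which are established in Section \ref{sec:statements}. Two supporting lemmas are in the appendix.

\section{Setup and Notation}\label{sec:setup}

A \emph{population} is a law of $(X,Z,Y(0),Y(1))$, where $X\in\R$ is the running variable, $Z\in\R^p$ is a vector of covariates, and $Y(0),Y(1)\in\R$ are the outcomes of a unit without and with treatment. A \emph{design} is a measurable family $(P_c)_{c\in[0,1]}$ of populations. All four variables may depend on $c$ in distribution, which allows for manipulation, anticipation and aggregate spillovers. We observe one cutoff $c$ and $n$ independent copies of $(X,Z,Y)$ under $P_c$, where $Y=Y(\ind\{X\ge c\})$. A design has \emph{no effect} if $\E_c(Y(1)-Y(0)\mid X)=0$ for all $c$.

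We write $|\cdot|$ for the Euclidean norm of a vector and for the length of an interval. Intervals have positive length. For $\gamma\in\R^p$ we set $a_\gamma=(1,-\gamma^\top)^\top$.

\begin{definition}[Reaction kernel]
Let $W=(Y(0),Z^\top)^\top$, let $f_c$ be the density of $X$ under $P_c$, and let $\mu_c(x)=\E_c(W\mid X=x)$. The reaction kernel of the design is
\[
F(c,x)=f_c(x)\,\big(1,\mu_c(x)^\top\big)^\top\in\R^{p+2}.
\]
\end{definition}

\begin{definition}[Norms and smoothness]
Fix $\nu\in[0,1]$. For an interval $I$ let
\[
\norm{g}_I=\Big(\frac1{|I|}\int_I|g|^{1/\nu}\Big)^{\nu},
\]
read as the essential supremum if $\nu=0$. For $s>0$ and $l=\lceil s\rceil-1$, the class $\Hol(s,L)$ consists of the $l$ times differentiable functions with $|g^{(l)}(x)-g^{(l)}(y)|\le L|x-y|^{s-l}$. The same definition is used for functions with values in a Banach space.
\end{definition}

\begin{definition}[Jump estimators]
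Fix a degree $m\ge0$. For a location $x$ and a bandwidth $t$, regress each coordinate of $(Y_i,Z_i^\top)^\top$ by least squares on a polynomial of degree $m$ in $X_i-x$, separately on $[x,x+t)$ and on $[x-t,x)$. Let $\hat\theta_t(x)\in\R^{p+1}$ be the right intercept minus the left intercept, and zero if a fit is not unique.

Let $\theta_t(c,x)$ be the same quantity with $P_c$ in place of the empirical law and $W$ in place of $(Y,Z^\top)^\top$. Let $\tau_t(c)$ be the intercept of the population regression of $Y(1)-Y(0)$ on a polynomial of degree $m$ in $X-c$ over $[c,c+t)$.
\end{definition}

For $m=1$ and the least squares coefficient $\hat\gamma$, the number $a_{\hat\gamma}^\top\hat\theta_t(c)$ is the estimator of \cite{CCFT} and \cite{KK} with a uniform kernel. For fixed $\gamma$, the population counterpart of $a_\gamma^\top\hat\theta_t(c)$ is the causal part $\tau_t(c)$ plus the spurious part $a_\gamma^\top\theta_t(c,c)$. For $x\le c-t$ both windows contain only untreated units, so $\hat\theta_t(x)$ is a placebo estimate of $\theta_t(c,x)$.

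We take $n$ to be a power of two. For other sample sizes one discards fewer than half of the observations.

\section{Validity and Optimality of the Procedure}\label{sec:main}

\subsection{Assumptions}\label{sec:assumptions}

Let $A\ge1$ and $k\in\mathbb N$, and let $\omega,Q:(0,\infty)\to[0,\infty)$ be nondecreasing.

\begin{assumption}[Boundedness]\label{as:bound}
For all $c\in[0,1]$ and $x\in[-1,2]$ we have $1/A\le f_c(x)\le A$ and
\[
\E_c\big(\exp(|(Y(0),Y(1),Z^\top)|/A)\mid X=x\big)\le A.
\]
\end{assumption}

This assumption keeps the local regressions well conditioned. It involves no continuity, and the covariance matrix of the covariates may be singular.

\begin{assumption}[Imprecise reaction]\label{as:react}
For every interval $I\subset[-1,2]$ there is a linear space $V_I\subset L^1(I)$ of dimension at most $k$ with the following property. For every $c\in I\cap[0,1]$, each coordinate of $F(c,\cdot)$ is within $\omega(|I|)$ of an element of $V_I$ in the norm $\norm{\cdot}_I$.
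\end{assumption}

The space $V_I$ is arbitrary, but it must serve all cutoffs in $I$. Classical smoothness is the case in which $V_I$ consists of polynomials. Precise sorting produces kernels such as $\ind\{x\ge c\}$, and it is these that the assumption is meant to exclude. Examples are given in Section \ref{sec:manip}.

\begin{assumption}[Imprecise cutoff]\label{as:cut}
The cutoff is drawn, before the sample, from a law $\pi$ on $[0,1]$ with $\pi(I)\le|I|+Q(|I|)$ for all intervals $I$.
\end{assumption}

The law $\pi$ is unknown and may depend on the design. The main theorems concern the power case
\begin{equation}\label{eq:power}
\omega(v)=Av^r,\qquad Q(v)=Av^D,\qquad r>0,\quad 0<D\le1.
\end{equation}
For $D=1$ the cutoff has a bounded density. For $D<1$ it may be confined to a Lebesgue null set, which can consist of irregular points of the population.

\begin{assumption}[Effect]\label{as:effect}
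For every $c$ there is a polynomial $T_c$ of degree at most $m$ such that
\[
\big|\E_c(Y(1)-Y(0)\mid X=x)-T_c(x)\big|\le A(x-c)^r\qquad\text{for }x\in[c,c+1].
\]
We call $\tau(c)=T_c(c)$ the average treatment effect at the cutoff.
\end{assumption}

This assumption holds whenever the conditional effect is constant. It is therefore no restriction on the null hypothesis of no effect.

Below, $C$ denotes constants that depend only on $A,k,p,m,r,D,\nu$, and on $s$ where $s$ appears. The phrase ``for large $n$'' has the same meaning, unless further dependence is indicated.

\subsection{Main Theorems}

\begin{definition}[Confidence interval]\label{def:ci}
Let $\Lambda=\exp((\log\log n)^3)$, which is $n^{o(1)}$, and let $\zeta=1/\log n$. A pair $(u,h)$ of powers of two is \emph{admissible} if
\[
\Lambda/n\le u\le n^{-1/(2rD+1)}\qquad\text{and}\qquad u\le h\le\min\{u^D,\zeta\}.
\]
Its margin is
\[
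\delta(u,h)=\Lambda\big((nu)^{-1/2}+u^{D(r+\nu)}h^{-\nu}\big).
\]
The placebo cutoffs at bandwidth $t$ are $\mathcal G_t=\{c-t-i/n:i=0,1,\dots\}\cap[c-\zeta,c]$. Let $\CI(u,h,\gamma)$ be the convex hull of the intervals
\begin{equation}\label{eq:basic}
a_\gamma^\top\hat\theta_t(c)\ \pm\ \Big(2\max_{x\in\mathcal G_t}\big|a_\gamma^\top\hat\theta_t(x)\big|+2|a_\gamma|\,\delta(u,h)\Big),
\end{equation}
where $t$ runs through the powers of two in $[u,h]$. Finally, let $\CI_n$ be the intersection of $\CI(u,h,\gamma)$ over all admissible pairs and all $\gamma\in\R^p$.
\end{definition}

The test of no effect rejects if $0\notin\CI_n$. The set $\CI_n$ may be empty. The lower endpoint of $\CI(u,h,\gamma)$ is concave in $\gamma$ and the upper endpoint is convex, so $\CI_n$ is found by solving $O(\log^2n)$ convex programs.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:bound} and \ref{as:react} hold in the power case \eqref{eq:power}. For large $n$ the following statements are true.
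\begin{enumerate}
\item[(a)] There is a set $E_n$, depending on the design, which is a finite union of intervals $I_j$ with
\[
\sum_j|I_j|^D\le\Lambda^{-1/(2r+3)},
\]
such that for every $c\notin E_n$ the following holds with $P_c$-probability at least $1-1/n$. Each interval $\CI(u,h,\gamma)$ contains $\tau_t(c)$ for some $t\in[u,h]$, and under Assumption \ref{as:effect} we have $\tau(c)\in\CI_n$.
\item[(b)] Under Assumption \ref{as:effect}, $P_c(\tau(c)\in\CI_n)\to1$ for every $c$ outside a set of $D$-dimensional Hausdorff measure zero. If Assumption \ref{as:cut} also holds, then
\[
\int P_c\big(\tau(c)\notin\CI_n\big)\,d\pi(c)\le\frac1n+(A+1)\Lambda^{-1/(2r+3)}.
\]
\item[(c)] Let Assumption \ref{as:effect} hold and let $c$ be any cutoff. Suppose that $a_\gamma^\top\mu_c\in\Hol(s,L)$ on $[c-2\zeta,c+2\zeta]$ for some $\gamma\in\R^p$ and some $0<s\le m+1$. Then, with $P_c$-probability at least $1-1/n$, every point of $\CI_n$ is within
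\[
C(L+|a_\gamma|)\,\Lambda\,n^{-b/(2b+1)}
\]
of $\tau(c)$, where $b$ is given by \eqref{eq:b}.
\end{enumerate}
\end{theorem}

The procedure does not use $A$, $k$, $s$, $L$ or the vector $\gamma$ of part (c). The second theorem shows that its exponent cannot be improved. To state it, let $P[\rho,\tau]$ be the population in which $X$ is uniform on $[-1,2]$, $Z=0$, $Y(0)=\rho(X)+\xi$ with $\xi$ standard normal and independent of $X$, and $Y(1)=Y(0)+\tau$. It satisfies Assumption \ref{as:bound} if $|\rho|\le1$, $|\tau|\le1$ and $A\ge10$.

\begin{theorem}\label{thm:lower}
Consider the power case \eqref{eq:power} with $A\ge10$ and $k\ge4$. For all $s,L>0$ and $\eta\in(0,1)$ there are $\lambda>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\phi$ be any test, based on the cutoff and the sample, that satisfies $\int\E_c\phi\,d\pi(c)\le\alpha$ whenever the design has no effect and Assumptions \ref{as:bound} to \ref{as:cut} hold. Then there are a cutoff and a function $\rho\in\Hol(s,L)$ with $|\rho|\le1$ for which the power of $\phi$ under
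\[
P\big[\rho,\ \lambda n^{-b/(2b+1)}\big]
\]
is at most $\alpha+\eta$. If $b=rD<s$, one can take $\rho=0$.
\end{theorem}

The product $rD$ has a simple explanation. A jump of height $\delta$ can be located only up to $u\approx1/(n\delta^2)$. The cutoff can be confined to the $u$-neighborhood of a grid with spacing $w\approx u^D$. The population can move a jump of height $w^r$ from one grid point to the next. An effect can therefore be imitated as long as $\delta\lesssim u^{rD}$. The middle term in \eqref{eq:b} appears because, for $\nu>0$, moving a short bump costs less than moving a step.

The proof of Theorem \ref{thm:upper} is organized around the cutoffs at which the placebo values understate the spurious jump.

\begin{definition}[Exceptional cutoff]\label{def:exc}
Let $0<t\le\zeta\le1/2$ and $\delta>0$. A cutoff $c\in[0,1]$ is $(t,\delta)$-exceptional if there is a unit vector $a\in\R^{p+1}$ with
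\[
|a^\top\theta_t(c,c)|>2\sup_{c-\zeta\le x\le c-t}|a^\top\theta_t(c,x)|+\delta.
\]
\end{definition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\epsilon_t=(\log n/(nt))^{1/2}$ and $e_1=(1,0,\dots,0)^\top$. By Proposition \ref{prop:noise} and a union bound over at most $n\log_2n$ pairs $(t,x)$, there is an event $\Omega$ of probability at least $1-1/n$ on which
\begin{equation}\label{eq:event}
\big|\hat\theta_t(c)-\theta_t(c,c)-\tau_t(c)e_1\big|+\max_{x\in\mathcal G_t}\big|\hat\theta_t(x)-\theta_t(c,x)\big|\le C\epsilon_t
\end{equation}
for all powers of two $t\in[\Lambda/n,\zeta]$. We work on $\Omega$.

(a) Let $E_n$ be the set of Proposition \ref{prop:multi}, and let $c\notin E_n$. Fix an admissible pair and write $\delta=\delta(u,h)$. By that proposition there is a power of two $t\in[u,h]$ such that $c$ is not $(t,\delta)$-exceptional. Every point of $[c-\zeta,c-t]$ is within $1/n$ of $\mathcal G_t$, and $\theta_t(c,\cdot)$ is Lipschitz with constant $C/t$ by Lemma \ref{lem:moments}. Since $1/(nt)\le\epsilon_t$, Definition \ref{def:exc} and \eqref{eq:event} give, for every $\gamma$,
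\[
\big|a_\gamma^\top\hat\theta_t(c)-\tau_t(c)\big|
\le2\max_{x\in\mathcal G_t}\big|a_\gamma^\top\hat\theta_t(x)\big|+|a_\gamma|(\delta+C\epsilon_t).
\]
We have $C\epsilon_t\le C\delta\sqrt{\log n}/\Lambda\le\delta/2$ for large $n$. Hence the interval \eqref{eq:basic} contains every point within $\delta/2$ of $\tau_t(c)$.

Since $h\le u^D$, the margin satisfies
\begin{equation}\label{eq:margin}
\delta(u,h)\ge\Lambda u^{rD}\ge\Lambda h^r.
\end{equation}
Under Assumption \ref{as:effect}, Lemma \ref{lem:moments} therefore gives $|\tau_t(c)-\tau(c)|\le Ch^r\le\delta/2$. So $\tau(c)$ lies in every $\CI(u,h,\gamma)$, and thus in $\CI_n$.

(b) The bounds $\Lambda^{-1/(2r+3)}$ are summable along the powers of two. Hence the set of cutoffs that lie in infinitely many $E_n$ has $D$-dimensional Hausdorff measure zero. Under Assumption \ref{as:cut} we have $\pi(E_n)\le(A+1)\sum_j|I_j|^D$. Both claims now follow from (a).

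(c) Write $\delta_n=n^{-b/(2b+1)}$. Let $u$ be the largest power of two not exceeding $n^{-1/(2b+1)}$, and let $h$ be the largest power of two not exceeding $u^{\max\{D,b/s\}}$. Since $0<b\le\min\{s,rD\}$, this pair is admissible for large $n$. We have $h^s\le u^b\le\delta_n$ and $(nu)^{-1/2}\le\sqrt2\,\delta_n$. Moreover,
\[
u^{D(r+\nu)}h^{-\nu}\le2u^{\min\{rD,\ D(r+\nu)-\nu b/s\}}\le2u^b,
\]
where the last step uses the second and third terms in the minimum \eqref{eq:b}. Thus $\delta(u,h)\le4\Lambda\delta_n$.

For $t\in[u,h]$, Lemma \ref{lem:moments} and Taylor's theorem give $|a_\gamma^\top\theta_t(c,x)|\le CLh^s$ for all $x\in[c-\zeta,c]$. As in (a), $C\epsilon_t+|\tau_t(c)-\tau(c)|\le\delta(u,h)$. By \eqref{eq:event}, both the half-length of \eqref{eq:basic} and the distance of its center from $\tau(c)$ are at most $C(L+|a_\gamma|)\Lambda\delta_n$. The claim follows because $\CI_n\subset\CI(u,h,\gamma)$.
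\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the design and the law $\pi$ from Proposition \ref{prop:imitate}. Since $\int\E_c\phi\,d\pi(c)\le\alpha$, the set of cutoffs with $\E_c\phi\le\alpha$ has positive $\pi$-measure. For $\pi$-almost every such cutoff, the proposition provides a population of the required form whose sample is within total variation distance $\eta$ of the sample from $P_c$. The power under that population is at most $\alpha+\eta$.
\end{proof}

\subsection{Consequences}

\subsubsection{Discussion of Manipulation}\label{sec:manip}

In each of the following cases, Assumption \ref{as:react} holds with $\omega(v)=Av^r$ for suitable $A$ and $k$. We maintain Assumption \ref{as:bound} throughout.

\emph{Imprecise control of the score.} Suppose that the coordinates of $F(c,\cdot)$ lie in $\Hol(r,L)$ for every $c$, as in a smooth version of the model of \cite{Lee}. Take for $V_I$ the polynomials of degree less than $\lceil r\rceil$. The dependence on $c$ is unrestricted.

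\emph{No reaction.} If $P_c$ does not depend on $c$, take for $V_I$ the span of the coordinates of $F$. The error is zero, so every $r$ is allowed. The dependence on $x$ is unrestricted.

\emph{Smooth reaction.} Suppose that $c\mapsto F(c,\cdot)$ lies in $\Hol(r+\nu,L)$ as a map into $L^{1/\nu}[-1,2]$. Take for $V_I$ the span of the coordinates of its Taylor coefficients at a point of $I\cap[0,1]$. The error in $\norm{\cdot}_I$ is at most $L|I|^{r+\nu}|I|^{-\nu}=L|I|^r$. For bounded $W$ and $\nu=1$, it suffices that $c\mapsto P_c$ is H\"older of order $1+r$ in total variation. Order one does not suffice: the design $P_c=P[\ind\{\cdot\ge c\},0]$ is Lipschitz in total variation and imitates a unit effect at every cutoff.

\emph{Imprecise knowledge of the cutoff.} Suppose that each unit has a type, whose law does not depend on $c$, and receives a signal $S=c+U$, where $U$ is independent of the type and has a logistic density $\ell$. Let $(X,Z,Y(0),Y(1))$ be any measurable function of type and signal. In particular, units may control their scores exactly. Then
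\[
F(c,x)=f_0(x)\,\E_0\Big((1,W^\top)^\top\,\frac{\ell(S-c)}{\ell(S)}\ \Big|\ X=x\Big).
\]
All derivatives of $\log\ell$ of order at least one are bounded. Hence the ratio and each of its derivatives in $c\in[0,1]$ are bounded uniformly in $S$. The previous case applies with $\nu=0$ and every $r$.

Mixtures of these groups with fixed shares are also covered, since the spaces $V_I$ can be added. Proposition \ref{prop:imitate} shows that Theorem \ref{thm:lower} remains true if the level is required only under smooth reaction. So the generality of Assumption \ref{as:react} costs nothing in the exponent.

\subsubsection{Discussion of Covariates and Bias}

The interval computed without covariates is the intersection of the sets $\CI(u,h,0)$. It contains $\CI_n$ in every sample. This comparison includes the allowance for bias, whereas that of \cite{KK} concerns the asymptotic variance. Their constant-factor gain in variance is, on the other hand, below the resolution of our theorems. Because Theorem \ref{thm:upper}(a) is simultaneous in $\gamma$, it covers the least squares coefficient and any data-driven selection of covariates.

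Covariates can change the exponent. Let $r=2$, $D=1$ and $m=1$, so that $b=\min\{s,2\}$. Suppose that the mean of $Y(0)$ is only H\"older of order $1/2$, but that for an unknown $\gamma$ the mean of $Y(0)-\gamma^\top Z$ has a bounded second derivative. Theorem \ref{thm:upper} detects effects of size $n^{-2/5+o(1)}$. By Theorem \ref{thm:lower}, a valid test that ignores the covariates can fail to detect effects of order $n^{-1/4}$.

The classical guarantee at a given cutoff is retained. Suppose that $rD\le m+1$, that $\mu_c$ is continuous at $c$, and that its coordinates lie in $\Hol(rD,L)$ on either side of $c$. Kinks are allowed, as in \cite{KK}. Lemma \ref{lem:moments} and \eqref{eq:margin} give $|\theta_u(c,c)|\le CLu^{rD}\le\delta(u,h)$ once $\Lambda\ge CL$. So $c$ is not $(u,\delta(u,h))$-exceptional for any admissible pair, and the proof of Theorem \ref{thm:upper}(a) applies at $c$.

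\subsubsection{Discussion of Minimal Assumptions}

For general moduli and $\nu=0$ we can say exactly when inference is possible. Call a sequence of tests \emph{valid} if its rejection probability, averaged over $\pi$, is at most $\alpha+o(1)$ uniformly over the designs with no effect and the laws $\pi$ that satisfy Assumptions \ref{as:bound} to \ref{as:cut}. Call it \emph{consistent} if its power tends to one at every cutoff $c$ and every population that satisfies Assumption \ref{as:bound}, has a constant nonzero effect, and has $\E(Y(0)\mid X=x)$ continuous at $c$.

\begin{theorem}\label{thm:iff}
Let $\nu=0$, $A\ge10$, $k\ge4$ and $\alpha\in(0,1)$. A valid and consistent sequence of tests exists if and only if $\omega(0+)=Q(0+)=0$.
\end{theorem}

\begin{proof}
Suppose that both limits vanish. Put
\[
t=n^{-1/2},\qquad v=(t+Q(t))^{1/2},\qquad\delta=(v+\omega(3v))^{1/2},
\]
and use $\zeta=v$ in $\mathcal G_t$ and in Definition \ref{def:exc}. Reject if $|e_1^\top\hat\theta_t(c)|>2\max_{x\in\mathcal G_t}|e_1^\top\hat\theta_t(x)|+2\delta$.

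Since $\omega(3v)\le\delta^2$ and $\delta\to0$, Proposition \ref{prop:one} eventually applies. It covers the $(t,\delta)$-exceptional cutoffs by $Cv^{-1}\log(2+1/\delta)$ intervals, each of $\pi$-measure at most $v^2$. Their total measure tends to zero because $\delta\ge v^{1/2}$. The estimation error $C\epsilon_t$ is $o(\delta)$ because $\delta\ge n^{-1/8}$. Validity follows as in the proof of Theorem \ref{thm:upper}(a). If the mean of $Y(0)$ is continuous at $c$, then $\sup_{c-v\le x\le c}|e_1^\top\theta_t(c,x)|\to0$ by Lemma \ref{lem:moments}, which gives consistency.

Conversely, suppose that $\omega(0+)>0$, and let $\tau=\min\{\omega(0+),1\}$. The design $P_c=P[\tau\ind\{\cdot\ge c\},0]$ with uniform $\pi$ satisfies the assumptions, with $V_I$ the constants. At every cutoff it generates the same data as $P[0,\tau]$.

If $Q(0+)>0$, choose an integer $N\ge1/Q(0+)$. Let $\pi$ be uniform on $\{j/N:1\le j\le N\}$ and let $P_c=P[\rho,0]$ with $\rho=N^{-1}\sum_j\ind\{\cdot\ge j/N\}$. The assumptions hold, with $V_I$ spanned by $1$ and $\rho$. At the cutoff $j/N$, the same data are generated by removing the $j$-th step from $\rho$ and setting the effect to $1/N$.

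In both cases consistency forces the averaged rejection probability under a design with no effect to tend to one.
\end{proof}

\subsubsection{Sensitivity Analysis}

The order $r$ can be treated as a sensitivity parameter, by the nesting argument that \cite{KK} take from \cite{JRC}. Fix $D$, $\nu$ and $m$, and write $\CI_n(r)$ for the interval. As $r$ grows, the margins decrease and the set of admissible pairs increases. So $\CI_n(r)$ decreases in $r$. Define
\[
\hat r=\inf\{r>0:0\notin\CI_n(r)\}.
\]
Suppose that there is no effect and that Assumptions \ref{as:bound} to \ref{as:cut} hold in the power case with $r=r_0$. The event $\hat r<r_0$ implies $0\notin\CI_n(r_0)$, and its averaged probability tends to zero by Theorem \ref{thm:upper}(b). One may therefore report, without a correction for multiplicity, that either the treatment has an effect or the order of the reaction is at most $\hat r$.

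\section{Statements Used in the Theorems}\label{sec:statements}

\subsection{Exceptional Cutoffs at One Bandwidth}

If the population did not depend on the cutoff and there were no covariates, the spurious jump would double from one exceptional cutoff to the next. This could happen only logarithmically often. In general, each exceptional cutoff has its own population and its own direction $a$. The next proposition shows that bounded rank is enough to keep the count logarithmic. It holds for a general modulus $\omega$.

\begin{proposition}\label{prop:one}
Let Assumptions \ref{as:bound} and \ref{as:react} hold. There is a constant $C_1$, depending only on $A,k,p,m$, with the following property. Let $0<t\le v\le\zeta\le1/2$ and
\[
\delta\ge C_1(v/t)^\nu\omega(3v),\qquad\delta>0.
\]
Then the $(t,\delta)$-exceptional cutoffs in any interval $J$ of length $v$ can be covered by at most $C_1\log(2+1/\delta)$ intervals of length $t$.
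\end{proposition}

\begin{proof}
By Lemma \ref{lem:moments}, $\theta_t=\Psi(M_t)/\Phi(M_t)$ for a bounded vector $M_t$ of local moments and polynomials $\Psi,\Phi$, with $\Phi(M_t)\ge g_0>0$. In particular $|\theta_t|\le C$. We may assume $\delta\le C$, since otherwise no cutoff is exceptional.

Choose a maximal set $c_1<\dots<c_N$ of exceptional cutoffs in $J$ with mutual distances at least $t$. The exceptional cutoffs in $J$ are covered by $2N$ intervals of length $t$, so it remains to bound $N$. Let $a_j$ be a unit vector as in Definition \ref{def:exc} for $c_j$, and define $N\times N$ matrices
\[
B_{ji}=a_j^\top\Psi\big(M_t(c_j,c_i)\big),\qquad G_{ji}=\Phi\big(M_t(c_j,c_i)\big).
\]
For $i<j$ we have $c_i\in[c_j-\zeta,c_j-t]$. With the convention that an empty maximum is zero, this gives
\begin{equation}\label{eq:tri}
\frac{|B_{jj}|}{G_{jj}}>2\max_{i<j}\frac{|B_{ji}|}{G_{ji}}+\delta\qquad\text{for all }j.
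\end{equation}

\emph{Step 1: approximation by matrices of bounded rank.} Let $I$ be the closed $t$-neighborhood of $J\cap[0,1]$, so that $|I|\le3v$. Replace each coordinate of $F(c_j,\cdot)$ by its approximant in $V_I$. Denote the resulting moments and matrices by $\tilde M_t$, $\tilde B$ and $\tilde G$. For a window $I'\subset I$ of length $t$, H\"older's inequality gives $t^{-1}\int_{I'}|g|\le(|I|/t)^\nu\norm{g}_I$. Hence
\[
\big|\tilde M_t(c_j,c_i)-M_t(c_j,c_i)\big|\le C(v/t)^\nu\omega(3v)\le C\delta/C_1.
\]
Polynomials are Lipschitz on bounded sets. If $C_1$ is large, all entries of $\tilde B-B$ and $\tilde G-G$ are therefore at most $\epsilon=g_0\min\{\delta,1\}/10$ in absolute value.

Each coordinate of $\tilde M_t(c_j,c_i)$ is a linear functional, depending only on $i$, of an element of $V_I$ that depends only on $j$. As a matrix in $(j,i)$ it has rank at most $k$. Rank is subadditive, is submultiplicative under entrywise products, and does not increase when rows are rescaled. So $\tilde B$ and $\tilde G$ have rank at most a constant $K$ that depends only on $k,p,m$.

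\emph{Step 2: removal of the denominators.} Under the maximum norm, the columns of $\tilde G$ lie in a ball of radius $C$ in a normed space of dimension at most $K$. They can be split into at most $C$ classes of diameter at most $g_0/10$. If $i$ and $j$ belong to the same class, then
\[
G_{ji}\le G_{jj}+g_0/10+2\epsilon\le\tfrac43G_{jj}.
\]
Fix a class, and let the maxima below run over the indices $i<j$ in it. Multiplying \eqref{eq:tri} by $G_{jj}$ gives $|B_{jj}|\ge\frac32\max_i|B_{ji}|+g_0\delta$, and hence
\[
|\tilde B_{jj}|\ge\tfrac32\max_i|\tilde B_{ji}|+g_0\delta-\tfrac52\epsilon\ge\tfrac32\max_i|\tilde B_{ji}|+g_0\delta/2.
\]
Lemma \ref{lem:rank}, applied to the principal submatrix of $\tilde B$ indexed by the class, shows that the class has at most $C\log(2+1/\delta)$ elements. Summing over the classes bounds $N$.
\end{proof}

\subsection{Exceptional Cutoffs at All Bandwidths}

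For $\nu>0$, the factor $(v/t)^\nu$ can prevent us from passing from the window length $u^D$ to the bandwidth $u$ in one step. We descend through intermediate bandwidths instead. This is the reason for the convex hull in Definition \ref{def:ci}.

\begin{proposition}\label{prop:multi}
Let Assumptions \ref{as:bound} and \ref{as:react} hold with $\omega(v)=Av^r$, and let $\zeta=1/\log n$. For large $n$ there is a finite union $E_n$ of intervals $I_j$ with $\sum_j|I_j|^D\le\Lambda^{-1/(2r+3)}$ and the following property. For every $c\in[0,1]\setminus E_n$ and every admissible pair $(u,h)$, there is a power of two $t\in[u,h]$ such that $c$ is not $(t,\delta(u,h))$-exceptional.
\end{proposition}

\begin{proof}
Fix an admissible pair and write $\delta=\delta(u,h)$. Let $E$ be the set of cutoffs that are $(t,\delta)$-exceptional for all powers of two $t\in[u,h]$. Since $\delta\ge n^{-1/2}$, we have $\log(2+1/\delta)\le C\log n$.

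Put $\kappa=\Lambda^{1/(2r+2)}$ and $v=\kappa u^D$. For large $n$ we have $h\le v\le\zeta$, and
\[
v^r(v/h)^\nu=\kappa^{r+\nu}u^{D(r+\nu)}h^{-\nu}\le\Lambda^{-1/2}\delta.
\]
Cover $[0,1]$ by at most $2/v$ intervals of length $v$ and apply Proposition \ref{prop:one} to each, with $t=h$. This covers $E$ by at most $Cv^{-1}\log n$ intervals of length $h$.

Next let $q^*=\log_2(h/u)$ and define
\[
q_0=0,\qquad q_{i+1}=\min\{\lfloor(1+r)q_i\rfloor+1,\ q^*\},\qquad t_i=2^{-q_i}h.
\]
Since $q^*\le\log_2n$ and the sequence grows geometrically, it reaches $q^*$ after at most $C\log\log n$ steps. From $q_{i+1}-q_i\le rq_i+1$, $\nu\le1$ and \eqref{eq:margin} we obtain
\[
t_i^r(t_i/t_{i+1})^\nu\le h^r2^{-rq_i}2^{rq_i+1}=2h^r\le2\delta/\Lambda.
\]
So Proposition \ref{prop:one} applies with $(t,v)=(t_{i+1},t_i)$. It replaces each interval of length $t_i$ in a cover of $E$ by at most $C\log n$ intervals of length $t_{i+1}$.

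In the end $E$ is covered by at most $(\kappa u^D)^{-1}\exp(C(\log\log n)^2)$ intervals of length $u$. The $D$-th powers of their lengths sum to at most $\kappa^{-1}\exp(C(\log\log n)^2)$. Let $E_n$ be the union of these covers over the at most $C\log^2n$ admissible pairs. The stated bound holds for large $n$ because $\log\Lambda=(\log\log n)^3$.
\end{proof}

\subsection{The Estimation Error}

\begin{proposition}\label{prop:noise}
Let Assumption \ref{as:bound} hold, let $\Lambda/n\le t\le1/2$, and let $x=c$ or $-1/2\le x\le c-t$. For large $n$, with $P_c$-probability at least $1-n^{-3}$,
\[
\big|\hat\theta_t(x)-\theta_t(c,x)-\ind\{x=c\}\tau_t(c)e_1\big|\le C\sqrt{\frac{\log n}{nt}}.
\]
\end{proposition}

\begin{proof}
Let $\hat M$ be the sample version of the moments in Lemma \ref{lem:moments}, computed from the observed vector $(1,Y,Z^\top)$. Each coordinate of $t\hat M$ is an average of $n$ independent copies of a variable $\xi$. This variable vanishes unless $X$ lies in a window of length $t$, and it is bounded by the absolute value of a coordinate of the observed vector. Assumption \ref{as:bound} gives $\E_c|\xi|^j\le t\,j!\,A^{j+2}$ for $j\ge2$.

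We use Bernstein's inequality \citep[Theorem 2.10]{BLM}: if $\E|\xi|^j\le j!\,\sigma^2A^{j-2}/2$ for all $j\ge2$, then the average deviates from its mean by more than $\sqrt{2\sigma^2z/n}+Az/n$ with probability at most $2e^{-z}$. Take $\sigma^2=2A^4t$ and $z=4\log n$. Then $|\hat M-\E_c\hat M|\le C\sqrt{\log n/(nt)}$ with the stated probability.

This bound tends to zero uniformly in $t$. The denominator $\Phi$ involves only moments of $X$, so $\Phi(\E_c\hat M)\ge g_0$ and, for large $n$, $\Phi(\hat M)\ge g_0/2$. Hence $\hat\theta_t(x)=\Psi(\hat M)/\Phi(\hat M)$ is within $C\sqrt{\log n/(nt)}$ of $\Psi(\E_c\hat M)/\Phi(\E_c\hat M)$. Least squares is linear in the response, and $Y=Y(0)+\ind\{X\ge c\}(Y(1)-Y(0))$. So the last ratio equals $\theta_t(c,x)+\ind\{x=c\}\tau_t(c)e_1$.
\end{proof}

\subsection{Designs That Imitate an Effect}

\begin{proposition}\label{prop:imitate}
Consider the power case \eqref{eq:power} with $A\ge10$ and $k\ge4$, and let $s,L>0$ and $\eta\in(0,1)$. There are $\lambda>0$ and $n_0$ such that for $n\ge n_0$ and $\delta=\lambda n^{-b/(2b+1)}$ there exist a design $P_c=P[\rho_c,0]$ and a law $\pi$ with the following properties.
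\begin{enumerate}
\item[(i)] Assumptions \ref{as:bound} to \ref{as:cut} hold, and $c\mapsto F(c,\cdot)$ lies in $\Hol(r+\nu,1)$ as a map into $L^{1/\nu}[-1,2]$.
\item[(ii)] For $\pi$-almost every $c$ there is $\rho\in\Hol(s,L)$ with $|\rho|\le1$ such that the samples at cutoff $c$ from $P_c$ and from $P[\rho,\delta]$ are within total variation distance $\eta$. If $b=rD<s$, then $\rho=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\psi:\R\to[0,1]$ be infinitely differentiable, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Set
\[
u=\frac{\eta^2}{n\delta^2},\qquad h=C_2\delta^{1/s},
\]
where $C_2=C_2(s,L)$ is so large that $\delta\psi(\cdot/h)\in\Hol(s,L)$. The ratio $\delta/u^b=\lambda^{2b+1}\eta^{-2b}$ does not depend on $n$ and is as small as we wish for small $\lambda$. Once $\lambda$ is fixed, we take $n$ so large that $u\le1$ and $\delta\le1$.

Suppose that the observed regression functions of two populations of the form $P[\cdot,\cdot]$ differ by at most $\delta$, and only on an interval of length at most $u$. The Kullback--Leibler divergence of the samples is then at most $n\delta^2u/6=\eta^2/6$. By Pinsker's inequality their total variation distance is at most $\eta$. We verify (ii) in this way.

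\emph{The case $b=s$.} Take $\rho_c=0$ and $\pi$ uniform, so that (i) holds. For small $\lambda$ we have $h\le u$. Given $c$, put $\rho(x)=\delta(\psi((x-c)/h)-1)$. The observed regression function of $P[\rho,\delta]$ is bounded by $\delta$ and vanishes outside $[c,c+h]$, which gives (ii).

\emph{The case $b<s$.} Let $w=1/\lceil u^{-D}\rceil$, so that $u^D/2\le w\le u^D$, and let $x_j=jw$. Define $g_j(x)=g(x-x_j)$, where
\[
g(y)=\begin{cases}\ind\{y\ge0\},&\text{if }b=rD\quad\text{(steps)},\\ \ind\{y\ge0\}\,\psi(y/h),&\text{otherwise}\quad\text{(bumps)}.\end{cases}
\]
For bumps we have $D(r+\nu)=b(s+\nu)/s$ and $\delta h^\nu=C_2^\nu\delta^{(s+\nu)/s}$. Hence, for any given $\epsilon\in(0,1)$, a small enough $\lambda$ ensures
\begin{equation}\label{eq:cheap}
\delta\le\epsilon w^r\quad\text{for steps},\qquad\delta h^\nu\le\epsilon w^{r+\nu}\quad\text{for bumps}.
\end{equation}
For $c\in[x_j,x_{j+1})$ define
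\[
\rho_c=\delta\big(\chi(c)\,g_j+(1-\chi(c))\,g_{j+1}\big),\qquad\chi(c)=\psi\Big(\frac{2(c-x_j)}{w}-1\Big).
\]
Let $\pi$ be uniform on the union of the intervals $[x_j,x_j+u/4)$, $0\le j<1/w$. Since $u/4\le w/2$, we have $\rho_c=\delta g_j$ on the $j$-th of them.

For such $c$ put $\rho=\delta(g_j-\ind\{\cdot\ge x_j\})$. This function is zero for steps and equals $\delta(\psi((\cdot-x_j)/h)-1)$ for bumps, so it lies in $\Hol(s,L)$. The observed regression function of $P[\rho,\delta]$ is $\rho_c-\delta\ind\{x_j\le\cdot<c\}$. This gives (ii).

It remains to check (i). Assumption \ref{as:bound} holds because $|\rho_c|\le1$. The density of $\pi$ is at most $4w/u$, so for $|I|\le u$ we have $\pi(I)\le4|I|u^{D-1}\le4|I|^D$. An interval with $|I|>u$ meets at most $|I|/w+2$ of the pieces, each of mass $w$, so $\pi(I)\le|I|+2|I|^D$. This is Assumption \ref{as:cut}.

We have $F(c,x)=(1,\rho_c(x),0,\dots,0)^\top/3$. If $|I|\le w$, the functions $\rho_c$ with $c\in I$ lie in the span of three of the $g_j$. Together with the constants these span a space $V_I$ with zero error. If $|I|>w$, let $V_I$ be the constants. Then $\norm{\rho_c}_I$ is at most $\delta$ for steps and at most $\delta(h/|I|)^\nu$ for bumps. Both are at most $|I|^r$ by \eqref{eq:cheap}. This is Assumption \ref{as:react}.

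Finally, let $\norm{\cdot}$ be the norm of $L^{1/\nu}[-1,2]$. The map $c\mapsto\rho_c$ is infinitely differentiable. The norm $\norm{g_{j+1}-g_j}$ is at most $w^\nu$ for steps and $2h^\nu$ for bumps. So \eqref{eq:cheap} gives
\[
\norm{\partial_c^l\rho_c}\le C\epsilon w^{r+\nu-l}\qquad\text{for }1\le l\le\lceil r+\nu\rceil.
\]
With $l=\lceil r+\nu\rceil-1$, the inequality $\norm{\partial_c^l\rho_c-\partial_c^l\rho_{c'}}\le C\epsilon|c-c'|^{r+\nu-l}$ follows from the bound on the next derivative if $|c-c'|\le w$. It follows from the triangle inequality if $|c-c'|>w$ and $l\ge1$. If $|c-c'|>w$ and $l=0$, then $\norm{\rho_c-\rho_{c'}}$ is at most $\delta(3|c-c'|)^\nu$ for steps and $2\delta h^\nu$ for bumps, and it follows from \eqref{eq:cheap}. Choosing $\epsilon\le1/C$ completes the proof.
\end{proof}

\appendix

\section{Supporting Lemmas}

For $c\in[0,1]$, $x\in[-1/2,1]$ and $0<t\le1/2$, let $M_t(c,x)$ be the vector that collects all coordinates of
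\[
\frac1t\int_{x-t}^{x}\Big(\frac{y-x}t\Big)^jF(c,y)\,dy\quad\text{and}\quad\frac1t\int_x^{x+t}\Big(\frac{y-x}t\Big)^jF(c,y)\,dy,\qquad0\le j\le2m.
\]

\begin{lemma}\label{lem:moments}
Let Assumption \ref{as:bound} hold. The following statements are true with constants that depend only on $A,p,m$.
\begin{enumerate}
\item[(i)] There are a polynomial $\Phi$ and a vector $\Psi$ of polynomials, depending only on $m$ and $p$, with $\theta_t(c,x)=\Psi(M_t(c,x))/\Phi(M_t(c,x))$. The polynomial $\Phi$ involves only the moments of $f_c$. We have $|M_t|\le C$ and $\Phi(M_t)\ge g_0>0$.
\item[(ii)] $|\theta_t(c,x)-\theta_t(c,x')|\le C|x-x'|/t$.
\item[(iii)] Suppose that on each of $[x-t,x)$ and $[x,x+t)$ the function $a^\top\mu_c$ is within $\epsilon$ of a polynomial of degree at most $m$, and that the two polynomials agree at $x$. Then $|a^\top\theta_t(c,x)|\le C\epsilon$.
\item[(iv)] Under Assumption \ref{as:effect}, $|\tau_t(c)-\tau(c)|\le Ct^r$.
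\end{enumerate}
\end{lemma}

\begin{proof}
Let $R(z)=(1,z,\dots,z^m)^\top$ and
\[
\Gamma_+=\int_0^1R(z)R(z)^\top f_c(x+tz)\,dz,\qquad S_+=\int_0^1R(z)\,\mu_c(x+tz)^\top f_c(x+tz)\,dz.
\]
Define $\Gamma_-$ and $S_-$ by integrating over $[-1,0]$. All entries are coordinates of $M_t(c,x)$, and they are bounded because $|F|\le C$. The normal equations give
\[
\theta_t(c,x)^\top=R(0)^\top\big(\Gamma_+^{-1}S_+-\Gamma_-^{-1}S_-\big).
\]
Since $f_c\ge1/A$, the eigenvalues of $\Gamma_\pm$ are bounded away from zero. Cramer's rule gives (i) with $\Phi=\det\Gamma_+\det\Gamma_-$.

Each coordinate of $M_t(c,\cdot)$ is the convolution of a bounded function with a kernel of total variation at most $C/t$. It is therefore Lipschitz with constant $C/t$, and (ii) follows from (i).

Each intercept is a linear functional of the regression function on its window. It is bounded by $C$ times the supremum norm, and it maps a polynomial of degree at most $m$ to its value at $x$. This gives (iii) and (iv).
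\end{proof}

The second lemma is a maximum-norm variant of the bound on the eluder dimension of linear classes in \cite{RVR}. We give a direct proof.

\begin{lemma}\label{lem:rank}
Let $B$ be a real $N\times N$ matrix of rank at most $K$ whose entries are bounded by $H$ in absolute value. Suppose that for some $\eta>0$ and all $j$,
\[
|B_{jj}|\ge\tfrac32\max_{i<j}|B_{ji}|+\eta,
\]
where an empty maximum is zero. Then
\[
N\le\frac{K\log(3H/(2\eta))}{\log(1+6^{-K})}.
\]
\end{lemma}

\begin{proof}
Let $\beta_1,\dots,\beta_N$ be the columns of $B$. Let $d\in[1,K]$ be the dimension of their span, and let $U$ be the unit ball of the maximum norm in that span. For $0\le j\le N$, let $S_j$ be the convex hull of $(2\eta/3)U$ and $\pm\beta_1,\dots,\pm\beta_j$.

On $S_{j-1}$ the $j$-th coordinate is bounded in absolute value by
\[
\sigma_j=\max\Big\{2\eta/3,\ \max_{i<j}|B_{ji}|\Big\},
\]
while $|B_{jj}|\ge\frac32\sigma_j$. On the set $\frac56\beta_j+\frac16S_{j-1}$, the $j$-th coordinate is therefore at least $(\frac54-\frac16)\sigma_j>\sigma_j$ in absolute value. This set is contained in $S_j$ and disjoint from $S_{j-1}$. Hence the $d$-dimensional volumes satisfy
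\[
\operatorname{vol}(S_j)\ge(1+6^{-d})\operatorname{vol}(S_{j-1}).
\]
Since $\eta\le H$, we have $S_N\subset HU$. It follows that $(1+6^{-d})^N\le(3H/(2\eta))^d$, which proves the claim.
\end{proof}

\end{document}
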